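\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Multi-access Coded Caching From Ordered Designs: Gain $\binom{2z-1}{z}$ in Place of $2^z$ With $z$ Parallel Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cross resolvable design with $r$ parallel classes of $q$ blocks defines a network in which each user reads $z$ caches from distinct classes and each cache holds $1/q$ of the library. The scheme of Katyal, Muralidhar and Rajan has coding gain $2^z$ on this network. We study how far this can be improved with uncoded placement. For $r=z$ and $q>z$ we lower the rate from $(q-1)^z/2^z$ to at most $(q-1)^z/\binom{2z-1}{z}$ when $z\ge3$, which nearly squares the gain for large $z$. If $q\ge 2z$ and there are at least as many files as users, this is within a factor $2.43$ of the optimum over all uncoded placements and all deliveries. For prime powers $q\ge z$, a version using only XORs has rate $q^z/\binom{2z-1}{z}$ and a subpacketization level that is linear in the number of users for fixed $z$. For every $r\ge z$, again with $q\ge 2z$ and enough files, we show that the optimal per user rate under uncoded placement is $1/\binom{r+z}{z}$ up to a factor $O(\min\{r/z,\sqrt z\})$.
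\end{abstract}

\section{INTRODUCTION}
\label{sec1}
Coded caching \cite{MaN} uses stored content to make one transmission useful to many users. In the multi-access version \cite{HKD}, each user reads several caches. Katyal, Muralidhar and Rajan \cite{KMR} obtained multi-access networks from cross resolvable designs (CRDs), together with a scheme whose coding gain is exponential in the number of caches per user.

Muralidhar and Rajan \cite{MR} constructed CRDs for all numbers and sizes of parallel classes. They noted that the per user rate is smallest when each user reads one cache from every class. The schemes in \cite{MKR2,DR} also use CRDs, but connect users to caches differently. Cheng, Wan, Elia and Caire \cite{CWEC} placed the networks of \cite{KMR} in the wider setting of group divisible designs.

For the network with one user for every set of $z$ caches, the scheme of \cite{MKR} was proved optimal under uncoded placement by Brunero and Elia \cite{BE}. Its memory requirement was reduced by coded placement in \cite{NR}. The networks of \cite{KMR} can contain an exponentially small fraction of these users. For them, the schemes and the converse arguments that we know of are then a factor exponential in $z$ apart. We show that it is the schemes that can be improved.

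\subsection{Multi-access Coded Caching - System Model}
A server holds $N$ independent files $W_1,\dots,W_N$ of equal size. Let $2\le z\le r$, let $Q$ be a set of size $q\ge2$, and write $[r]=\{1,\dots,r\}$. There are $b=rq$ caches $(i,a)$, with $i\in[r]$ and $a\in Q$, each of size $M$ files. The caches with first coordinate $i$ form \emph{class} $i$. There is one user for each set $U$ of $z$ caches from distinct classes, and we identify the user with this set. The number of users is
$$K=\binom rz q^z .$$
We call this the $(r,q,z)$ network. It is the network that \cite{KMR} associates with a CRD having $r$ parallel classes of $q$ blocks.

The caches are filled before the demands are known. User $U$ then asks for $W_{d_U}$, and must recover it without error from its caches and a common broadcast. The \emph{rate} $R$ is the worst case length of the broadcast, in files. The \emph{subpacketization level} $F$ is the number of packets per file. A placement is \emph{uncoded} if each cache stores a subset of the bits of the library. We write $R_u^*$ for the infimum of the rates achievable with uncoded placement and arbitrary delivery, and put $t=bM/N$.

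\subsection{The Katyal-Muralidhar-Rajan (KMR) Scheme}
The scheme of \cite{KMR} stores each subfile in exactly one cache of each class. Thus $M/N=1/q$ and $t=r$. Each transmission serves $2^z$ users, and
\begin{equation}
\label{eq:kmr}
R_{\rm KMR}=\binom rz\frac{(q-1)^z}{2^z}.
\end{equation}

For $r=z$, no better choice of XORs is available with such a placement. Indeed, let each of the sets $A_j,B_j$ contain at most one element from each of $z$ disjoint classes, with $A_j\cap B_k=\emptyset$ exactly when $j=k$. A theorem of Alon \cite{Alon} says that there are at most $2^z$ such pairs. Our placement avoids this bound by spreading the copies of a subfile \emph{unevenly} over the classes.

\subsection{Other Schemes for the Same Network}
The array of Shangguan, Zhang and Ge \cite{SZG}, which is covered by the framework of \cite{CWEC}, gives rate $(q-1)^z$ at $M/N=1/q$. Its coding gain is $\binom rz$, which is $1$ when $r=z$.

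One can also run the scheme of \cite{MKR} and omit the absent users. A transmission then serves the users contained in a set of $t+z$ caches. For $t=r=z$ there are at most $2^z$ of them, by the AM-GM inequality. To our knowledge, $2^z$ is the largest gain published for $r=z$ and $M/N=1/q$.

\subsection{Comparing the schemes}
We compare schemes on the same network with the same cache size, unless stated otherwise. As in \cite{KMR}, $R/K$ is the \emph{per user rate}. For fixed $r,z,t$, we call $g=\lim_{q\to\infty}K/R$ the \emph{gain} of a family of schemes. For \cite{KMR} and \cite{SZG} this equals the coding gain.

\subsection{Contributions}
The following results are for $M/N=1/q$.
\begin{itemize}
\item For $r=z$ we give an XOR scheme of gain $\binom{2z-1}{z}\sim 4^z/(2\sqrt{\pi z})$. For prime powers $q\ge z$ its subpacketization level is $\binom{2z-1}{z}K$ (Theorem~\ref{thm1}).
\item A refinement with larger subpacketization has smaller rate than the KMR scheme whenever $q>z=r\ge2$ (Theorem~\ref{thm2}). For $q\ge2z$ and $N\ge K$ its rate is at most $2.43R_u^*$ (Corollary~\ref{cor1}).
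\item For every $r\ge z$, $q\ge 2z$ and $N\ge K$, we show that $R_u^*$ equals $K/\binom{r+z}{z}$ up to a factor $O(\min\{r/z,\sqrt z\})$ (Theorem~\ref{thm5}).
\end{itemize}
We also show that for $r=z$, $N\ge K$ and $M/N=1/b$, the refinement is exactly optimal among linear schemes that store every symbol once (Theorem~\ref{thm4}). The general lower bound used above, Theorem~\ref{thm3}, follows from a known argument. The new point is that it can nearly be attained.

Section~\ref{sec2} describes the designs and Section~\ref{sec3} the scheme. Section~\ref{sec4} contains the lower bounds and comparisons. Section~\ref{sec5} treats $r>z$, and Section~\ref{sec6} lists what remains open. The Appendix proves that the delivery algorithm is correct.

\section{ORDERED CROSS RESOLVABLE DESIGNS}
\label{sec2}
We describe a parallel class on a point set $X$ by a map $\phi:X\to Q$ whose fibres are the blocks. In a CRD, a fixed number of blocks from \emph{any} distinct parallel classes meet in a constant number of points. We arrange the parallel classes in rows and require this only for initial segments of the rows.

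\begin{defn}
\label{def1}
An \emph{ordered CRD} with $r$ rows, depth $d$, strength $e\le rd$ and index $\lambda\ge1$ is a finite set $X$ with maps $\phi_{i,j}:X\to Q$, $i\in[r]$, $j\in[d]$, having the following property. Whenever $0\le n_i\le d$ and $n_1+\dots+n_r=e$, the map
$$x\mapsto\big(\phi_{i,j}(x): i\in[r],\ 1\le j\le n_i\big)$$
takes each value in $Q^e$ exactly $\lambda$ times. In particular, $|X|=\lambda q^e$.
\end{defn}

These are the ordered orthogonal arrays of \cite{Law,MS}, written in the language of \cite{KMR}. The next lemma is standard. Its second part uses the codes of Rosenbloom and Tsfasman \cite{RT}.

\begin{lem}
\label{lem1}
An ordered CRD exists for all $r,q,d$ and $e\le rd$. If $q\ge r$ is a prime power, there is one of index $1$.
\end{lem}
\begin{IEEEproof}
For the first claim, let $X$ be the set of all $r\times d$ arrays over $Q$, and let $\phi_{i,j}$ read entry $(i,j)$.

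For the second, choose distinct $\alpha_1,\dots,\alpha_r\in\mathbb F_q$. Let $X$ be the set of polynomials $f\in\mathbb F_q[u]$ of degree less than $e$. Let $\phi_{i,j}(f)$ be the coefficient of $(u-\alpha_i)^{j-1}$ in the expansion of $f$ about $\alpha_i$. The map in Definition~\ref{def1} is linear. An element of its kernel is divisible by $\prod_i(u-\alpha_i)^{n_i}$, which has degree $e$. So the kernel is zero and the map is a bijection.
\end{IEEEproof}

\begin{exmp}
Take $q=r=d=2$, $e=3$ and $f=f_0+f_1u+f_2u^2$. The two rows are $(f_0,\,f_1)$ and $(f_0+f_1+f_2,\,f_1)$. Either row, together with the first entry of the other, determines $f$. The two second entries coincide, which would not be allowed in a CRD.
\end{exmp}

\section{PROPOSED SCHEME}
\label{sec3}
Fix an integer $t$ with $1\le t\le b$, and an ordered CRD with $r$ rows, depth $t+1$, strength $t+z$ and index $\lambda$. Row $i$ will select caches from class $i$. The points of the design will index transmissions, whereas in \cite{KMR} they index subfiles.

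\subsection{Placement Phase}
A \emph{profile} is a vector $\bp=(p_1,\dots,p_r)$ of nonnegative integers with sum $t$. There are
$$P=\binom{t+r-1}{r-1}$$
profiles. Split each file $W_n$ into $Pq^t$ equal subfiles $W_{n,\bp,\by}$, where $\bp$ is a profile and
$$\by=(y_{i,j}: i\in[r],\ 1\le j\le p_i)\in Q^t .$$
Store $W_{n,\bp,\by}$ in all the caches $(i,y_{i,j})$.

A cache of class $i$ holds at most a fraction $p_i/q$ of the subfiles with profile $\bp$. The average of $p_i$ over all profiles is $t/r$. Hence $M/N=t/b$ suffices.

\subsection{Delivery Phase}
A \emph{pattern} is a pair $(I,\bp)$, where $I\subseteq[r]$ has size $z$ and $\bp$ is a profile. A point $x\in X$ and a pattern determine a user and a subfile index by
\begin{align}
U(x,I,\bp)&=\{(i,\phi_{i,p_i+1}(x)): i\in I\},\label{eq:user}\\
\by(x,\bp)&=(\phi_{i,j}(x): i\in[r],\ 1\le j\le p_i).\label{eq:sub}
\end{align}
Thus the first $p_i$ entries of row $i$ say where the subfile is stored. For $i\in I$, the next entry is a cache of the user.

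\begin{defn}
A set $\cG$ of patterns is \emph{compatible} if, for every ordered pair of distinct patterns $(I,\bp),(I',\bp')\in\cG$, there is an $i\in I$ with $p_i<p_i'$.
\end{defn}

Let $\cG_1,\dots,\cG_m$ be a list of compatible sets, with repetitions allowed, in which every pattern occurs at least $h$ times. Subsets of compatible sets are compatible, so we may assume that every pattern occurs exactly $h$ times. Split each subfile into $\lambda h$ packets. The server runs \textbf{Algorithm~1}, whose correctness is proved in the Appendix.

\begin{algorithm}
\caption{Delivery from compatible sets}
\begin{algorithmic}[1]
\State Set $c(U,\bp,\by)\gets0$ for all users and subfile indices.
\For{each $x\in X$ and each $\ell\in[m]$}
\State $S\gets0$
\For{each $(I,\bp)\in\cG_\ell$}
\State $U\gets U(x,I,\bp)$ and $\by\gets\by(x,\bp)$
\State Increase $c(U,\bp,\by)$ by one.
\State $S\gets S\oplus{}$(packet $c(U,\bp,\by)$ of $W_{d_U,\bp,\by}$)
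\EndFor
\State Transmit $S$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm sends $m\lambda q^{t+z}$ packets. Therefore
\begin{equation}
\label{eq:rate}
F=\lambda hPq^t,\qquad \frac KR=\binom rz P\,\frac hm .
\end{equation}

\begin{thm}
\label{thm1}
Let $r=z$ and $M/N=t/b$ for an integer $1\le t\le b$. Uncoded placement and XOR delivery achieve
$$R=q^z\Big/\binom{t+z-1}{z-1}.$$
If $q\ge z$ is a prime power, one can take $F=\binom{t+z-1}{z-1}q^t$.
\end{thm}
\begin{IEEEproof}
Every pattern has $I=[z]$. Two distinct profiles $\bp,\bp'$ have the same sum, so $p_i<p_i'$ for some $i$. Hence the set of all patterns is compatible. Apply \eqref{eq:rate} with $m=h=1$, and use Lemma~\ref{lem1}.
\end{IEEEproof}

The property of profiles used here is classical in interpolation. It gives the Lagrange polynomials of the principal lattice of a simplex \cite{CY}.

\begin{exmp}
Let $r=z=t=3$. For a point $x$, write $A_j,B_j,C_j$, $j\in[4]$, for the caches selected by the three rows. Table~\ref{tab1} lists the ten terms of the transmission for $x$. The user in each line has a cache holding the subfile of every other line. A KMR transmission at the same cache size has eight terms.
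\end{exmp}

\begin{table}
\caption{One transmission for $r=z=t=3$.}
\label{tab1}
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Profile}&\textbf{Subfile stored in}&\textbf{User}\\\hline\hline
$(3,0,0)$&$A_1A_2A_3$&$A_4B_1C_1$\\
$(2,1,0)$&$A_1A_2B_1$&$A_3B_2C_1$\\
$(2,0,1)$&$A_1A_2C_1$&$A_3B_1C_2$\\
$(1,2,0)$&$A_1B_1B_2$&$A_2B_3C_1$\\
$(1,1,1)$&$A_1B_1C_1$&$A_2B_2C_2$\\
$(1,0,2)$&$A_1C_1C_2$&$A_2B_1C_3$\\
$(0,3,0)$&$B_1B_2B_3$&$A_1B_4C_1$\\
$(0,2,1)$&$B_1B_2C_1$&$A_1B_3C_2$\\
$(0,1,2)$&$B_1C_1C_2$&$A_1B_2C_3$\\
$(0,0,3)$&$C_1C_2C_3$&$A_1B_1C_4$\\\hline
\end{tabular}
\end{table}

\subsection{A Refinement for $r=z$}
The scheme above also sends packets that their users already have. We remove this waste by forbidding repeated entries within a row. A further saving comes from an MDS code, as in the partial cliques of Birk and Kol \cite{BK}.

\begin{thm}
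\label{thm2}
Let $r=z$ and $M/N=t/b$ for an integer $1\le t<q$. Put $\eta=\binom{t+z-1}{z}/(t+1)^z$. Uncoded placement and linear delivery achieve
\begin{equation}
\label{eq:refined}
R=\frac{1-\eta}{\sum_{\bp}\prod_{i=1}^z(q-p_i)^{-1}}
\le(1-\eta)\frac{(q-t/z)^z}{\binom{t+z-1}{z-1}},
\end{equation}
where the sum is over all profiles.
\end{thm}
\begin{IEEEproof}
Let $X$ be the set of $z\times(t+1)$ arrays over $Q$ with distinct entries in each row, and let $\phi_{i,j}$ read entry $(i,j)$. Write $(q)_k=q(q-1)\cdots(q-k+1)$. Use only the subfile indices $(\bp,\by)$ with distinct entries in each row of $\by$. There are $\prod_i(q)_{p_i}$ of them with profile $\bp$. Give each of these subfiles
$$\lambda_{\bp}=|X|\Big/\prod_i(q)_{p_i+1}$$
packets, so that
$$F=|X|\sum_{\bp}\prod_i(q-p_i)^{-1}.$$
Store the subfiles as before. Every packet lies in exactly $t$ caches. The placement is invariant under permutations of the classes and of the caches within a class. Hence $M/N=t/b$.

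Suppose that user $U$ lacks the subfile with index $(\bp,\by)$. Then exactly $\lambda_{\bp}$ arrays $x$ satisfy $U(x,[z],\bp)=U$ and $\by(x,\bp)=\by$. Run Algorithm~1 with the single compatible set of all patterns. It forms one sum $S_x$ for each $x\in X$, and these sums contain every missing packet. By Lemma~\ref{lem3}, the intended user can decode each term.

We send coded combinations of the $S_x$. Group the arrays according to the sets $Q_1,\dots,Q_z$ of entries in their rows. Each group has $G=((t+1)!)^z$ arrays. Its sums are needed only by the users $\{(i,a_i):i\in[z]\}$ with all $a_i\in Q_i$.

Fix such a user. For $x$ in the group, define $k_i\in\{0,\dots,t\}$ by $a_i=\phi_{i,k_i+1}(x)$. If $\sum_ik_i<t$, then every profile has $p_i>k_i$ for some $i$. The user then holds every term of $S_x$. As $x$ runs over the group, $(k_1,\dots,k_z)$ is uniform on $\{0,\dots,t\}^z$. Exactly $\binom{t+z-1}{z}$ of these vectors have sum less than $t$. So the user already knows $\eta G$ of the $G$ sums.

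Regard packets as elements of a sufficiently large field of characteristic two. For each group, send the $(1-\eta)G$ parity symbols of a systematic MDS code whose message is the list of $G$ sums. Each user that needs these sums now knows $G$ code symbols, and recovers them all. The rate is $(1-\eta)|X|/F$. The inequality in \eqref{eq:refined} follows from $\prod_i(q-p_i)\le(q-t/z)^z$.
\end{IEEEproof}

The price of the refinement is subpacketization. For fixed $z$ and $t$, the value of $F$ in this proof has order $q^{zt}$.

\section{Performance Comparison}
\label{sec4}
\subsection{Comparison with the KMR scheme}
Let $r=z$ and $M/N=1/q$, so that $t=z$. If $q\le z$, rate zero is achievable: split each file into $z$ parts and store part $i$ in every cache of class $i$. So assume $q>z$. By \eqref{eq:kmr} and \eqref{eq:refined},
$$\frac{R_{\rm KMR}}{R}\ge\frac{\binom{2z-1}{z}}{(1-\eta)2^z}.$$
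The right side is $9/8$ for $z=2$. It exceeds $1$ for $z\ge3$, since then $\binom{2z-1}{z}>2^z$, and it grows like $2^{z-1}/\sqrt{\pi z}$. Table~\ref{tab2} gives some values of the gains.

\begin{exmp}
Example~3 of \cite{KMR} has $r=z=2$ and $q=3$, with six caches, nine users and rate $1$. Here $\eta=1/3$, and the profiles are $(2,0)$, $(1,1)$ and $(0,2)$. Theorem~\ref{thm2} gives
$$R=\frac{2/3}{1/3+1/4+1/3}=\frac8{11}.$$
\end{exmp}

\begin{table}
\caption{The gain $g$ for $r=z$ and $M/N=1/q$. The last column bounds every scheme with uncoded placement when $N\ge K$.}
\label{tab2}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|c|c|}
\hline
$z$&\textbf{KMR}&\textbf{Theorem \ref{thm1}}&\textbf{Theorem \ref{thm2}}&\textbf{Upper bound}\\\hline\hline
2&4&3&4.5&6\\
3&8&10&11.9&20\\
4&16&35&37.1&70\\
6&64&462&463.8&924\\
10&1024&92378&92378.3&184756\\\hline
\end{tabular}
\end{table}

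\subsection{Comparison with every uncoded placement}
The next bound uses the acyclic index coding argument of \cite{WTP,YMA}, as applied to multi-access networks in \cite{BE}. The averaging is that of the usual permutation proof of Bollob\'as's inequality \cite{Bol}. We include a proof for the present network.

\begin{thm}
\label{thm3}
For the $(r,q,z)$ network with $N\ge K$ and an integer $t=bM/N$,
$$R_u^*\ge K\Big(1-\frac{zM}{N}\Big)\Big/\binom{t+z}{z}.$$
\end{thm}
\begin{IEEEproof}
Fix distinct demands and a linear order of the caches. Call a bit of $W_{d_U}$ \emph{late} if every cache storing it comes after every cache of $U$.

Consider a receiver that knows the broadcast and all library bits that are not late. It treats the users in increasing order of their last caches. A late bit of $W_{d_{U'}}$ can be stored in a cache of $U$ only if the last cache of $U'$ strictly precedes that of $U$. So when the receiver reaches $U$, it knows the contents of all caches of $U$ and decodes $W_{d_U}$. It thus recovers every late bit. The length of the broadcast is therefore at least the number of late bits.

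Now choose the order and the distinct demands independently and uniformly at random. Suppose a bit of $W_{d_U}$ is stored in exactly the set $B$ of caches, with $B\cap U=\emptyset$. It is late with probability $1/\binom{|B|+z}{z}$. Each cache belongs to $Kz/b$ users, so at least $K(1-z|B|/b)$ users are disjoint from $B$. Since each $d_U$ is uniform on $[N]$, we obtain $R\ge K\,\mathbb E\,\psi(|B|)$. Here $B$ is the set of caches storing a uniformly random library bit, and
$$\psi(k)=\max\Big\{0,1-\frac{zk}{b}\Big\}\prod_{j=1}^z\frac{j}{k+j}.$$
On $[0,\infty)$ each factor is nonnegative, nonincreasing and convex, and hence so is $\psi$. The memory constraint gives $\mathbb E|B|\le t$. By Jensen's inequality, $R\ge K\psi(t)$.
\end{IEEEproof}

\begin{cor}
\label{cor1}
Let $r=z<q$, $N\ge K$ and $M/N=1/q$. Then
$$\frac{q^{z-1}(q-z)}{\binom{2z}{z}}\le R_u^*\le\frac{2(q-1)^z}{\binom{2z}{z}}.$$
The ratio of the bounds is less than $2.43$ for $q\ge2z$, and tends to $2$ as $q/z\to\infty$. If $q\ge 2z$ and $z\ge5$, the scheme of Theorem~\ref{thm2} with caches larger by a factor $1+2/z$ has rate below the left side.
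\end{cor}
\begin{IEEEproof}
Use Theorems~\ref{thm2} and \ref{thm3} with $t=z$, and $\binom{2z}{z}=2\binom{2z-1}{z}$. With $\xi=z/q\le1/2$,
$$1\le\frac{(q-1)^z}{q^{z-1}(q-z)}\le\frac{e^{-\xi}}{1-\xi}\le\frac2{\sqrt e}<1.214 .$$
This proves the claims about the ratio. For the last claim take $t=z+2<q$. The rate is at most $(q-1)^z/\binom{2z+1}{z-1}$, and for $z\ge5$,
$$\binom{2z+1}{z-1}\Big/\binom{2z}{z}=\frac{2z+1}{z+2}\cdot\frac z{z+1}\ge\frac{55}{42}>1.214 .$$
\end{IEEEproof}

\subsection{A case of exact optimality}
At $t=1$ we can prove a stronger bound for linear schemes that store each symbol once. It matches Theorem~\ref{thm2} exactly, including the factor $1-\eta$.

\begin{thm}
\label{thm4}
Let $r=z$, $N\ge K$ and $M/N=1/b$. Consider schemes in which files are vectors over some finite field, each library symbol is stored in exactly one cache, and the broadcast is linear. The least rate of such a scheme is
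$$(1-2^{-z})\,q^{z-1}(q-1)/z .$$
\end{thm}
\begin{IEEEproof}
Theorem~\ref{thm2} with $t=1$ attains this rate. For the converse, fix distinct demands and let each file have $F$ symbols. Let $T$ be the row space of the encoding matrix, so $\dim T\le RF$. Its coordinates are the library symbols, and the caches partition them.

Call a symbol $w$ of $W_{d_U}$ \emph{wanted} if it is not in a cache of $U$. Let $n_i$ be the number of wanted symbols stored in class $i$. Since $U$ decodes $w$, some $\tau_w\in T$ agrees with the unit vector of $w$ outside the caches of $U$. In class $i$, the support of $\tau_w$ meets at most two caches. It meets at most one if $w$ is stored in another class.

Let $T_i$ be spanned by the $\tau_w$ with $w$ stored in classes $1,\dots,i$. Put $\delta_i=\dim T_i$ and $\delta_0=0$. Let $\rho_i$ be the sum, over the caches of class $i$, of the dimension of the restriction of $T_i$ to that cache. The restriction of $\tau_w$ to the cache holding $w$ is the unit vector of $w$. Hence $\rho_i\ge n_i$.

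Choose a basis of $T_{i-1}$ from its generators, and extend it to a basis of $T_i$ by generators from class $i$. Counting the caches of class $i$ met by these vectors gives
$$n_i\le\rho_i\le\delta_{i-1}+2(\delta_i-\delta_{i-1}).$$
Thus $\delta_i\ge(\delta_{i-1}+n_i)/2$, and $RF\ge\sum_i2^{i-z-1}n_i$. Averaging over all orders of the classes gives
$$RF\ge\frac{1-2^{-z}}{z}\sum_in_i .$$
Each symbol is available to a fraction $1/q$ of the users. So the average of $\sum_in_i$ over distinct demands is $KF(1-1/q)$, which completes the proof.
\end{IEEEproof}

\section{Schemes for More Parallel Classes ($r>z$)}
\label{sec5}
Throughout this section $M/N=1/q$, so $t=r$. When $r>z$, the set of all patterns is not compatible. We give two ways of covering it by compatible sets. For $t=r$, equation \eqref{eq:rate} becomes
\begin{equation}
\label{eq:general}
\frac KR=\frac12\binom{r+z}{z}\binom{2r}{r-z}\frac hm .
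\end{equation}
We use two standard estimates.

\begin{lem}
\label{lem2}
Let an integer valued random variable have variance $\sigma^2$ and largest point probability $\omega$. Then $\omega^2(12\sigma^2+1)\ge1$. If it is binomial, then also $\omega^2\sigma^2\le\pi/8$.
\end{lem}
\begin{IEEEproof}
Add an independent uniform variable on $[-\frac12,\frac12]$. The sum has variance $\sigma^2+\frac1{12}$ and density at most $\omega$. Among such densities, the uniform one on an interval of length $1/\omega$ has the least variance, namely $1/(12\omega^2)$.

In the binomial case, for $|\theta|\le\pi$ the characteristic function has modulus at most $e^{-2\sigma^2\sin^2(\theta/2)}\le e^{-2\sigma^2\theta^2/\pi^2}$. Fourier inversion gives $\omega\sigma\le\sqrt{\pi/8}$.
\end{IEEEproof}

\begin{thm}
\label{thm5}
Let $2\le z\le r$, $M/N=1/q$ and
$$\Gamma=\min\big\{2\sqrt{12z+1},\ 4(1+r/z)\big\}.$$
Uncoded placement and XOR delivery achieve a rate of at most $\Gamma K/\binom{r+z}{z}$. Consequently, for $N\ge K$,
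$$1-\frac zq\le\binom{r+z}{z}\frac{R_u^*}{K}\le\Gamma .$$
\end{thm}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm3}. For $r=z$ the upper bound follows from Theorem~\ref{thm1}. Assume $r>z$.

\emph{First cover.} Fix an integer $s\ge z$. For each nonnegative integer vector $\bL=(L_1,\dots,L_r)$ with sum $r+s$, let $\cG_{\bL}$ consist of the patterns $(I,\bp)$ with
$$p_i<L_i\ \text{ for } i\in I,\qquad p_i=L_i\ \text{ for } i\notin I.$$
In $\cG_{\bL}$ the profile determines $I$. So for distinct patterns $(I,\bp),(I',\bp')\in\cG_{\bL}$ there is an $i$ with $p_i<p_i'\le L_i$, and this $i$ lies in $I$. Hence $\cG_{\bL}$ is compatible.

There are $m=\binom{2r+s-1}{r-1}$ vectors $\bL$. A pattern lies in $\cG_{\bL}$ exactly when $\bL-\bp$ is positive on $I$ and zero elsewhere. This happens for $h=\binom{s-1}{z-1}$ vectors. By \eqref{eq:general},
$$\frac KR=\frac12\binom{r+z}{z}\Pr(Y=z-1).$$
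Here $Y$ counts the marked objects in a random $(r-1)$-subset of a set with $s-1$ marked and $2r$ unmarked objects.

A mode of $Y$ is $\lfloor\nu(s)\rfloor$, where $\nu(s)=rs/(2r+s+1)$. We have $\nu(z)<z$, and $\nu(s)$ increases to $r$ in steps smaller than $1$. So we can choose $s\ge z$ with $z-1\le\nu(s)<z$. Then
$$\operatorname{Var}Y\le\mathbb EY=\frac{(r-1)(s-1)}{2r+s-1}\le\nu(s)<z .$$
Lemma~\ref{lem2} gives $\Pr(Y=z-1)\ge(12z+1)^{-1/2}$. This yields the first term of $\Gamma$.

\emph{Second cover.} Take a linear order of the classes and integers $L_1,\dots,L_r\ge1$. Let $\cG$ consist of the patterns $(I,\bp)$ such that, with $u$ the last class of $I$,
\begin{itemize}
\item $p_i<L_i$ for $i\in I$,
\item $p_i=L_i$ for $i\notin I$ before $u$, and
\item $p_i=0$ for $i$ after $u$.
\end{itemize}

To see that $\cG$ is compatible, take $(I,\bp),(I',\bp')\in\cG$, with last classes $u,u'$. Suppose that $p_i\ge p_i'$ for all $i\in I$. We must show that the patterns are equal. If $u$ preceded $u'$, then every $i\in I$ would precede $u'$ and satisfy $p_i'<L_i$. This would give $I\subseteq I'\setminus\{u'\}$, which is impossible since $|I|=|I'|$. So $p_i'=0$ for $i$ after $u$. For $i\notin I$ before $u$ we have $p_i=L_i\ge p_i'$. Thus $p_i\ge p_i'$ for all $i$, and so $\bp=\bp'$. Both $I$ and $I'$ consist of the first $z$ classes with $p_i<L_i$, so $I=I'$.

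Now let $\beta=(r-z)/(2r-1)$. Choose the order uniformly and the $L_i$ independently, with $\Pr(L_i=k)=\beta(1-\beta)^{k-1}$. Write $b_n(k)=\binom nk\beta^k(1-\beta)^{n-k}$ and $\omega_n=\max_kb_n(k)$.

Fix a pattern, and put $J=\{i\notin I:p_i>0\}$ and $j=|J|$. For the pattern to lie in $\cG$, the first $z+j$ classes must form $I\cup J$, with the last of them in $I$. The conditions on the $L_i$ then hold with probability $\beta^j(1-\beta)^{r-j}$. So the pattern lies in $\cG$ with probability
$$\frac{z}{z+j}\cdot\frac{\beta^j(1-\beta)^{r-j}}{\binom{r}{z+j}}
=\frac zr\cdot\frac{\beta^{r-z}(1-\beta)^{r+z-1}}{b_{r-1}(r-z-j)}.$$
Only $\min\{L_i,r+1\}$ matters, so $\cG$ takes finitely many values, each with rational probability. Clearing denominators gives a list of compatible sets with
$$\frac hm\ge\frac zr\cdot\frac{\beta^{r-z}(1-\beta)^{r+z-1}}{\omega_{r-1}}.$$
The integer $r-z$ is the mean of $b_{2r-1}$, and hence its mode. Since $\binom{2r}{r-z}=\frac{2r}{r+z}\binom{2r-1}{r-z}$, equation \eqref{eq:general} gives
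$$\frac KR\ge\binom{r+z}{z}\frac{z}{r+z}\cdot\frac{\omega_{2r-1}}{\omega_{r-1}}.$$
Put $\sigma^2=(r-1)\beta(1-\beta)$. The variance of $b_{2r-1}$ is at most $3\sigma^2$. By Lemma~\ref{lem2},
$$\frac{\omega_{r-1}^2}{\omega_{2r-1}^2}\le(36\sigma^2+1)\,\omega_{r-1}^2\le\frac{9\pi}{2}+1<16 .$$
This yields the second term of $\Gamma$.
\end{IEEEproof}

We have $\binom{r+z}{z}\ge(1+z/r)^z\binom rz$ and $\binom{r+z}{z}\ge\binom{2z}{z}$. So when $r/z$ is bounded, the gain in Theorem~\ref{thm5} exceeds the gains of \cite{KMR} and \cite{SZG} by factors exponential in $z$.

When $r/z^2\to\infty$, we have $\binom rz\sim\binom{r+z}{z}$. By Theorem~\ref{thm3}, the gain of \cite{SZG} is then already asymptotically optimal under uncoded placement. This includes the affine plane networks of \cite{KMR}, for which we claim no improvement over \cite{SZG}.

\section{Discussion}
\label{sec6}
Storing one copy of each subfile in every class is a natural placement for the networks of \cite{KMR}. For $r=z$, however, it limits XOR delivery to gain $2^z$. Using all profiles raises the gain to $\frac12\binom{2z}{z}$ with the same memory, and for $N\ge K$ no uncoded placement has gain above $\binom{2z}{z}$.

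We have not closed the remaining factor of two. Theorem~\ref{thm4} shows that in one restricted case it is the general converse that is loose. We also do not know whether $\Gamma$ in Theorem~\ref{thm5} can be replaced by an absolute constant. Finally, Theorem~\ref{thm3} does not apply to coded placement, and at $M/N=1/q$ it gives nothing when $q\le z$.

\appendix
\begin{center}
\textbf{Correctness of Algorithm 1}
\end{center}

\begin{lem}
\label{lem3}
Let $\cG$ be compatible, let $(I,\bp)\in\cG$ and let $x\in X$. User $U(x,I,\bp)$ can decode its term of the sum formed for $x$ and $\cG$. This holds for arbitrary maps $\phi_{i,j}$.
\end{lem}
\begin{IEEEproof}
Let $(I',\bp')$ be another pattern of $\cG$. There is an $i\in I$ with $p_i+1\le p_i'$. By \eqref{eq:user}, the user reads cache $(i,\phi_{i,p_i+1}(x))$. By \eqref{eq:sub}, this cache stores the subfile with index $(\bp',\by(x,\bp'))$ of every file. So the user can cancel the term of $(I',\bp')$. This remains true if both patterns select the same user, or if demands coincide.
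\end{IEEEproof}

\begin{lem}
\label{lem4}
Suppose that $X$ is an ordered CRD of depth $t+1$, strength $t+z$ and index $\lambda$, and that every pattern lies in exactly $h$ of the compatible sets $\cG_\ell$. Then after Algorithm~1 every user knows its demanded file.
\end{lem}
\begin{IEEEproof}
Fix a user $U$, with set of classes $I$, and a subfile index $(\bp,\by)$. Put $n_i=p_i+1$ for $i\in I$ and $n_i=p_i$ otherwise. Then $n_i\le t+1$ and $\sum_in_i=t+z$. The equations $U(x,I,\bp)=U$ and $\by(x,\bp)=\by$ prescribe exactly the first $n_i$ entries of row $i$, for each $i$. By Definition~\ref{def1} they have $\lambda$ solutions $x$.

The pattern $(I,\bp)$ lies in $h$ sets, so the counter $c(U,\bp,\by)$ is increased exactly $\lambda h$ times. Every packet of $W_{d_U,\bp,\by}$ therefore occurs in a transmission as a term intended for $U$. By Lemma~\ref{lem3}, the user decodes it.
\end{IEEEproof}

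\end{document}
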